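# Preventing Model Collapse When the Filter Must Teach Itself

Claude

*Autonomous unpublished manuscript*

## Abstract

Han et al. (2025) prevent model collapse with a neural filter whose training labels are computed from the true parameter. We ask what happens when the filter is also trained recursively, on the labels of the previous filter. For their Gaussian workflow we prove that the model is stable if $\sum_t n_t^{-2}<\infty$ and collapses otherwise. The critical sample growth is therefore $t^{1/2}$, against $t$ without a filter, although no outside information arrives after the first generation. No fixed ReLU architecture trained on centered data does better. For a general filter, the critical exponent equals an index of its roughness. Finally, depth can replace samples: filters of depth $O(\log t)$ need only $O(\log t)$ samples, and the exact threshold over all filters is $\frac d2\log_2t$ in dimension $d$.

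## 1. Introduction

### 1.1 The Challenge: The Filter Is Also a Model

A generative model that is repeatedly trained on its own output loses the original distribution (Shumailov et al., 2024). Han et al. (2025) counter this with a learned filter that pulls the estimate toward the true parameter $\theta^*$. Their workflow updates the filter in every generation and allows a machine to supply the labels. Their experiments, however, compute the labels from $\theta^*$, and they list the need for a good reference parameter as a limitation.

If the only available labeller is the previous filter, then the filter is trained on its own output too. **Does such a filter still help, and by how much?**

### 1.2 Foundations: The Self-Taught Workflow

The model is $N(\theta,I_d)$, as in their experiments. Generation $0$ consists of real data with human labels. For $t=0,1,\dots$:

1. Draw $n_t$ points from $N(\theta_t,I_d)$.
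2. Let the current filter label each point good or bad.
3. Fit both $\theta_{t+1}$ and the next filter to this labelled batch.

### 1.3 The Prevailing Solutions: More Samples or an Outside Reference

Without a filter, $\theta_t$ is a random walk with step variance $d/n_t$, so the sample size must grow superlinearly (Xu, He and Cheng, 2025). Chazelle and Wang (2016) found earlier that growth $t^{1+\varepsilon}$ sustains Gaussian iterated learning, and that $\log t$ suffices for finite hypothesis classes.

With a fixed outside verifier, arbitrarily slow growth suffices (Han et al., 2025; Yi et al., 2025). Wei et al. (2026) let the curator's preferences evolve with the model and analyze the population dynamics. Amin et al. (2026) retrain a classifier on accumulated data that mix its own labels with true ones. To our knowledge, the sample growth needed by a filter that teaches itself has not been studied.

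### 1.4 Our Approach: The Decision Boundary as a Memory

A sharp boundary can be located from $n$ points to accuracy $1/n$, whereas a mean can be located only to $n^{-1/2}$. The filter therefore drifts more slowly than the generator would, and it can hold the generator in place.

The one-step phenomenon is classical (Chernoff and Rubin, 1956), as is the link between Hellinger distance and estimation rates (Ibragimov and Has'minskii, 1981). Our work concerns the closed loop. There the steps are biased and dependent, and a converse must cover learners that keep redesigning their filters.

### 1.5 Summary of Contributions

| Self-taught filter | Critical growth of $n_t$ | Result |
|---|---|---|
| The 70% rule of Han et al. | $t^{1/2}$ | Theorem 2.4 |
| Any fixed ReLU architecture | at least $t^{1/2}$ | Theorem 2.5 |
| A filter with roughness index $s$ | $t^s$ | Theorem 2.8 |
| Sampled sigmoid labels, or reduced features | $t$ | Corollary 2.9 |
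| A ReLU filter of depth $O(\log t)$ | order $\log t$ | Theorem 3.1 |
| The best possible filter | $\frac d2\log_2t$ | Theorem 2.6 |

## 2. Mathematical Modeling and Deduction

### 2.1 Mathematical Modeling

The sizes $n_t\ge1$ are deterministic, $\theta_0=\theta^*$, and $e_t=\theta_t-\theta^*$. Batch $t$ has points $X_{t,i}$ and mean $\bar X_t$. A *filter* is a possibly random map from the batch to labels $Y_{t,i}\in\{0,1\}$. It is *pointwise* if the labels are drawn independently with probabilities $g_t(X_{t,i})$.

The model is **stable** if $\theta_T$ converges in $L^2$. It **collapses** if $\mathbb P(|e_T|\le R)\to0$ for every $R$. The positive constants $c,C$ may change from line to line and never depend on time or on the sample sizes.

**We require training to use centered data:**

**Assumption 2.1 (Centered training).** Let $S_t=(X_{t,i}-\bar X_t,\,Y_{t,i})_{i\le n_t}$. In coordinates with origin $\bar X_t$, both $\theta_{t+1}$ and the next filter are measurable functions of $S_0,\dots,S_t$ and an independent random seed.

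**Remark 2.2.** Han et al. standardize their data before fitting the filter. The assumption describes a pipeline that centers its data at every retraining. It allows any loss, any optimizer, and warm starts from earlier weights. Some such condition is needed, since otherwise the learner could store $\theta_1$ forever or round to a fixed grid.

**We close the loop in the workflow of Han et al.:**

**Assumption 2.3 (Self-taught 70% rule).** Filter $t$ accepts the $\lceil0.7n_t\rceil$ points nearest to a center $z_t$, with $z_0=\theta^*$. The estimate $\theta_{t+1}$ is the mean of the accepted points.

Call $z$ *consistent* if no rejected point is closer to $z$ than an accepted point. The center $z_{t+1}$ lies within distance $1$ of $\theta_{t+1}$, and it is consistent whenever that is possible. It is chosen by a measurable function of the labelled batch that commutes with translations and with $x\mapsto-x$.

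**Example.** Take the consistent center nearest to $\theta_{t+1}$ if it is within distance $1$, and take $\theta_{t+1}$ otherwise.

### 2.2 Main Theoretical Results

**Theorem 2.4 (Square-root threshold).** There are $n_*$, $c$, $C$ and $\lambda<1$, depending only on $d$, such that under Assumption 2.3 every schedule with $n_t\ge n_*$ satisfies
$$c\sum_{t<T}\frac1{n_t^2}\le \mathbb E|e_T|^2\le C\sum_{t<T}\Big(\frac1{n_t^2}+\frac{\lambda^{T-t}}{n_t}\Big).$$
**The model is stable if $\sum_t n_t^{-2}<\infty$ and collapses otherwise.**

The schedule need not be monotone. Next we allow arbitrary training. A pointwise filter has *variation at most $K$* if its total variation along every axis-parallel line is at most $K$.

**Theorem 2.5 (Converse for all learners).** Under Assumption 2.1, suppose that filter $t$ is pointwise with variation at most $K_t$, for deterministic $K_t\ge1$. Then
$$\mathbb E|e_T|^2\ge\frac1{128}\sum_{t<T}(K_tn_t)^{-2},$$
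and the model collapses if the series diverges.

A ReLU network with $L$ hidden layers of width $W$ has at most $(W+1)^L$ affine pieces on a line. After a sigmoid or a threshold, its variation is at most $2(W+1)^L$. Hence **no fixed architecture beats the threshold of Theorem 2.4**.

**Theorem 2.6 (Threshold over all filters).** Under Assumption 2.1 alone,
$$\mathbb E|e_T|^2\ge c\sum_{t<T}4^{-n_t/d}/n_t ,$$
and the model collapses if the series diverges. Some filters and learner attain this bound up to a constant, and they are stable if the series converges. In particular, $n_t=\lceil b\log_2(t+2)\rceil$ can prevent collapse exactly when $b>d/2$.

### 2.3 The Estimation of the Critical Growth Rate

We now fix the shape of the filter and optimize the learner.

**Assumption 2.7 (Fixed shape).** The filters are $g_t=g(\cdot-\theta_t)$ for a measurable $g:\mathbb R^d\to[0,1]$. With $\phi$ the standard normal density, put $p(x,1)=\phi(x)g(x)$, $p(x,0)=\phi(x)(1-g(x))$, and
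$$H^2(h)=1-\sum_y\int\sqrt{p(x,y)\,p(x-h,y)}\,dx .$$
We assume $H(h)=O(|h|^\sigma)$ for some $\sigma>0$.

The *roughness index* is
$$s(g)=\limsup_{h\to0}\frac{\log H(h)}{\log|h|}\in(0,1].$$
Rougher filters have a smaller index.

**Theorem 2.8 (Roughness is the critical exponent).** Under Assumptions 2.1 and 2.7, let $n_t\asymp (t+1)^a$ with $a>0$. If $a<s(g)$, every learner collapses. If $a>s(g)$, some learner is stable.

If $H(h)\asymp|h|^s$ near $0$, then for every schedule the least value of $\mathbb E|e_T|^2$ has order $\sum_{t<T}n_t^{-1/s}$. Some learner is stable if this series converges, and every learner collapses otherwise.

**Corollary 2.9.** Under Assumption 2.7:

1. If $g$ is the sigmoid of a Lipschitz function, or is constant along some direction, then $s(g)=1$.
2. If $g$ is $\{0,1\}$-valued and is not almost everywhere constant along any direction, then $s(g)\le1/2$. If it also has finite variation, then $H(h)\asymp|h|^{1/2}$.
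3. Every value in $(0,1)$ is the index of some filter.

### 2.4 The Combination with the Work of Predecessors

Xu et al. ask that the limiting error vanish as the base sample size $n$ grows. For $n_t=\lceil n(t+1)^a\rceil$, Theorem 2.4 gives a limiting mean squared error $O(n^{-2})$ whenever $a>1/2$. The unfiltered sample mean needs $a>1$ and gives order $n^{-1}$.

The conclusion of Han et al. that $e_t\to0$ in probability fails for every schedule in Theorem 2.4. Their experimental schedule $n_t\asymp t^{1/2}$ lies exactly on the boundary. With a self-taught filter it collapses slowly, with $\mathbb E|e_T|^2\asymp\log T$.

**Remark 2.10 (Variance).** The proof of Theorem 2.8 applies to any location family with finite mean and $1-H^2(h)\le e^{-c\min(|h|^2,|h|)}$. This includes $\log|X|$ for $X\sim N(0,v)$, whose unlabelled affinity is $(\cosh h)^{-1/2}$. The label $\mathbf 1\{X^2\le v_t\}$ gives $H^2(h)\asymp|h|$. So in the vanishing-diversity example of Xu et al., this label can stabilize $\log v_t$ exactly when $\sum n_t^{-2}<\infty$.

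## 3. Neural Architecture Design

### 3.1 Problem Statement

We seek a small network that attains the bound of Theorem 2.5. Its labels must change quickly under small shifts. They must also avoid near-periodicity, so that large shifts can be recognized. We combine the Thue–Morse sequence with the tent-map construction of Telgarsky (2016). The use of oscillating one-bit measurements to reach exponential accuracy appears in Boufounos (2012).

### 3.2 Architecture

Let $K=4^\ell\ge16$, and let $\tau(j)$ be $-1$ raised to the binary digit sum of $j$. Set $\chi(x)=\tau(\lfloor Kx\rfloor)$ on $[0,1)$ and $\chi=1$ elsewhere. The filter is
$$g^{(K)}(x)=\mathbf 1\{\chi(x_1)\cdots\chi(x_d)=1\}.$$
It has variation at most $K$.

To compute $\chi$, clip $x$ to $[0,1]$ and set $v_0=1-2x$ and $v_{j+1}=2|v_j|-1$. Then $v_j$ has the sign of $\cos(2^j\pi x)$. For $j\geq1$ this sign is $(-1)^{b_j+b_{j+1}}$, where the $b_j$ are the binary digits of $x$. Hence $\chi=\operatorname{sign}(v_1v_3\cdots v_{2\ell-1})$ almost everywhere.

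Signs can be multiplied with ReLU units, because $|a+b|-|a-b|$ has the sign of $ab$. So $g^{(K)}$ agrees almost everywhere with a thresholded ReLU network of width $O(d)$ and depth $O(\log (Kd))$.

### 3.3 Training Procedure

1. Label batch $t$ with $g^{(K)}(\cdot-\theta_t)$, where $K$ is the largest power of $4$ not exceeding $K_t$.
2. Let $\theta_{t+1}$ be the Pitman (1939) estimate, that is, the posterior mean of the location under a flat prior, given the labelled batch.

### 3.4 Convergence Analysis

**Theorem 3.1 (Depth replaces samples).** There is $c_0=c_0(d)>0$ such that, if $16\le K_t\le e^{c_0n_t}$, this procedure satisfies Assumption 2.1 and
$$\mathbb E|e_T|^2\le C\sum_{t<T}(K_tn_t)^{-2}.$$
It is stable if the series converges, **so Theorem 2.5 is sharp in this range**.

With $K_t=t+16$, depth $O(\log t)$ and $O(\log t)$ samples suffice. Conversely, if $n_t=O(t^a)$ with $a<1/2$, Theorem 2.5 shows that bounded width and depth $o(\log t)$ always lead to collapse.

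## 4. Discussion

### 4.1 Theoretical Implications

The benefit of a filter has two sources. Outside knowledge is what drives the error to zero. Sharp labels alone already break the superlinear barrier, because they transmit the current parameter more accurately than the samples do.

### 4.2 Practical Applications

At constant sample size $n$, the self-taught 70% rule has error $O(1/n+T/n^2)$, against $dT/n$ without a filter. One round of human labels therefore keeps the error at $O(1/n)$ for $n$ generations.

For a filter of fixed shape, Corollary 2.9 identifies two choices that remove the gain in the exponent. One is to sample labels from the sigmoid output instead of thresholding it. The other is to discard a direction, as a fixed PCA reduction does.

### 4.3 Limitations

We treat location models and do not track how constants depend on $d$. In the positive results, the filter's shape is known and only its position is learned. The optimal filters in Theorems 2.6 and 3.1 are designed to carry information and do not resemble human judgments. The results are theoretical, and we report no experiments.

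## 5. Conclusion

### 5.1 Summary

A filter that teaches itself lowers the critical sample growth from $t$ to $t^{1/2}$. This is optimal for fixed architectures, and growing depth lowers it to order $\log t$.

### 5.2 Future Work

We do not know whether pointwise filters attain the constant $d/2$ of Theorem 2.6. Learning a full covariance matrix in the same loop is also open.

## References

- Amin, Bie, Kong, Syed and Vassilvitskii (2026). Learning from synthetic data: limitations of ERM. arXiv:2601.15468.
- Boufounos (2012). Universal rate-efficient scalar quantization. *IEEE Trans. Inf. Theory* 58.
- Chazelle and Wang (2016). Self-sustaining iterated learning. arXiv:1609.03960.
- Chernoff and Rubin (1956). The estimation of the location of a discontinuity in density. *Third Berkeley Symposium*.
- Di Nezza, Palatucci and Valdinoci (2012). Hitchhiker's guide to the fractional Sobolev spaces. *Bull. Sci. Math.* 136.
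- Esseen (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9.
- Han, Liang, Wang, Luo, Huang, Song and Wei (2025). Preventing model collapse via contraction-conditioned neural filters. arXiv:2512.00757.
- Ibragimov and Has'minskii (1981). *Statistical Estimation: Asymptotic Theory*. Springer.
- Pierce (1970). Asymptotic quantizing error for unbounded random variables. *IEEE Trans. Inf. Theory* 16.
- Pitman (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30.
- Shumailov et al. (2024). AI models collapse when trained on recursively generated data. *Nature* 631.
- Telgarsky (2016). Benefits of depth in neural networks. *COLT*.
- Wei, Xie, Zhu and Zhang (2026). Self-consuming generative models with co-evolving human preferences. arXiv:2610.09415.
- Xu, He and Cheng (2025). A probabilistic perspective on model collapse. arXiv:2505.13947.
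- Yi, Liu, Cheng and Xu (2025). Escaping model collapse via synthetic data verification. arXiv:2510.16657.

## A. Appendix

Write $\xi_t=\bar X_t-\theta_t$. Let $\pi_t$ be its conditional law given $S_{\le t}$, and let $\xi_t'$ be a conditionally independent draw from $\pi_t$. In lower bounds we condition on the seed. Replacing $(\xi_t,S_t)$ by $(\xi_t+h,S_t)$ amounts to shifting every point by $h$ while keeping its label.

**Lemma A.1.** Under Assumption 2.1, suppose that $\mathbb P(|\xi_t-\xi_t'|\ge\delta_t\mid S_{<t})\ge p>0$ for deterministic $\delta_t\in(0,1]$. Then $\mathbb E|e_T|^2\ge\frac p2\sum_{t<T}\delta_t^2$, and the model collapses if $\sum\delta_t^2=\infty$.

*Proof.* In coordinates with origin $\theta_t$, batch $t$ is standard normal and filter $t$ is a function of $S_{<t}$. So the law of $(\xi_t,S_t)$ given the past depends only on $S_{<t}$.

It follows that, given the whole sequence $\mathbf S=(S_t)$, the $\xi_t$ are independent with laws $\pi_t$. Also, $e_T$ equals $\sum_{t<T}\xi_t$ plus a function of $\mathbf S$. Adding conditional variances gives
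$$\mathbb E|e_T|^2\ge\tfrac12\sum_{t<T}\mathbb E|\xi_t-\xi'_t|^2\ge\tfrac p2\sum_{t<T}\delta_t^2 .$$

Suppose that $\sum\delta_t^2=\infty$. Lévy's conditional Borel–Cantelli lemma for bounded nonnegative variables gives $\sum_t\delta_t^2\,\mathbb P(|\xi_t-\xi_t'|\ge\delta_t\mid S_{\le t})=\infty$ almost surely. Hence, for almost every $\mathbf S$, some coordinate $j$ satisfies
$$\sum_t\mathbb E\big[\min(1,(\xi_{t,j}-\xi'_{t,j})^2)\mid\mathbf S\big]=\infty.$$
Esseen's (1968) inequality states that for independent real variables $W_t$ with independent copies $W_t'$,
$$\sup_a\mathbb P\Big(\sum_{t<T} W_t\in[a,a+1]\Big)\le C\Big(\sum_{t<T}\mathbb E\min(1,(W_t-W_t')^2)\Big)^{-1/2}.$$
Thus $\mathbb P(|e_T|\le R\mid\mathbf S)\to0$, and dominated convergence gives collapse. ∎

**Lemma A.2.** Suppose that, given $S_{<t}$, the laws of $(\xi_t,S_t)$ and $(\xi_t+h,S_t)$ are within total variation distance $1/2$. Then $\mathbb P(|\xi_t-\xi_t'|\ge|h|/2\mid S_{<t})\ge1/4$.

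*Proof.* Let $\Delta$ be the total variation distance between $\pi_t$ and its shift by $h$. The two laws have the same $S_t$-marginal, so $\mathbb E[\Delta\mid S_{<t}]\le1/2$. An open ball $B$ of radius $|h|/2$ is disjoint from $B-h$, so
$$\Delta\ge\pi_t(B)-\pi_t(B-h)\ge2\pi_t(B)-1.$$
Center $B$ at $\xi_t'$ and take expectations. ∎

### A.1 Proof of Theorem 2.4

Consider one generation, in coordinates with origin $z_t$. The batch $x=(x_1,\dots,x_n)$ is drawn from $N(u,I)$, where $u=\theta_t-z_t$ and $|u|\le1$. Put $k=\lceil0.7n\rceil$.

Let $R_1<\dots<R_n$ be the ordered norms, and let $U_i$ be their images under the distribution function of $|x_1|$. The $U_i$ are uniform order statistics. Let $m(x)$ be the accepted mean and $D(x)$ the new center. The next value of $u$ is $u^+=m-D$. The maps $m$, $D$ and $u^+$ are odd.

**Lemma A.3.** For some $\lambda<1$, uniformly in $|u|\le1$ and $n\ge n_*$,
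$$\mathbb E|D|^4\le Cn^{-4},\qquad \mathbb E|u^+|^2\le\lambda|u|^2+C/n.$$

*Proof.* **The accepted mean.** Let $r$ be the $0.7$-quantile of $|x_1|$, which stays in a compact subset of $(0,\infty)$. Let $F=\mathbb E[x_1\mid|x_1|\le r]$. By rotational symmetry $F$ is a multiple of $u$, and pairing $y$ with $-y$ shows that the multiple is nonnegative. The divergence theorem gives
$$0.7\langle F-u,u\rangle=-e^{-|u|^2/2}\int_{|y|=r}\langle y/r,u\rangle\sinh\langle y,u\rangle\,\phi(y)\,dS\le-c|u|^2 .$$
So $|F|\le\lambda_0|u|$ for a constant $\lambda_0<1$.

Let $N$ count the points of norm at most $r$, so that $N$ is binomial with mean $0.7n$. The vector $km$ differs from $\sum_i x_i\mathbf 1\{|x_i|\le r\}$ by $|k-N|$ terms of norm at most $\max(r,R_k)$. All moments of $R_k$ are bounded, since $R_k^q\le\sum_i|x_i|^q/(n-k+1)$. Therefore
$$\|m-F\|_{L^q}\le C_q\,n^{-1/2}\quad\text{for every }q. \tag{1}$$
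In particular, $\mathbb P(|m|>1)$ decays faster than any power of $n$.

**The consistent centers.** These form a convex set $V$ containing $0$. Let $j_*=\lfloor\eta n\rfloor$ with $\eta\le0.1$. Except with probability $Ce^{-cn}$, all $U_i$ with $k-j_*<i\le k+j_*$ lie in $[0.5,0.9]$. The corresponding norms then lie in a fixed interval $[r_-,r_+]\subset(0,\infty)$, on which the density of $|x_1|$ is bounded below.

Fix $1\le j\le j_*$. The spacing $U_{k+j}-U_{k-j+1}$ has the law of $U_{2j-1}$. By Chernoff's bound it exceeds $4j/n$ with probability at most $e^{-j/2}$. Outside these two events,
$$R_{k+j}-R_{k-j+1}\le C_1j/n.$$
Put $\delta=3C_1j/n$. Since $C_1$ and $r_-$ do not depend on $\eta$, we may choose $\eta$ so that $\delta\le r_-$.

Cover the unit sphere by finitely many caps of diameter at most $1$. Given the norms, the directions of the points are independent. Their densities are bounded below for points of norm at most $r_+$. Except with probability $Ce^{-cj}$, every cap therefore contains the direction of one of the last $j$ accepted points and of one of the first $j$ rejected points.

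For every unit vector $v$, these groups then contain an accepted point $a$ with $\langle a,v\rangle\le-|a|/2$ and a rejected point $b$ with $\langle b,v\rangle\ge|b|/2$. Hence
$$|a-\delta v|\ge|a|+\delta/2>|b|\ge|b-\delta v|,$$
so $\delta v\notin V$. By convexity, $\mathbb P(\sup_{z\in V}|z|>3C_1j/n)\le Ce^{-cj}$ for all $j\le j_*$. This gives $\mathbb E\min(2,\sup_V|z|)^4\le Cn^{-4}$.

If $|m|\le1$, then $0$ is an admissible consistent center, so $D\in V$ and $|D|\le2$. In all cases $|D|\le|m|+1$. With (1), this proves the first bound. The second follows from $\|u^+\|_{L^2}\le\lambda_0|u|+Cn^{-1/2}$. ∎

The conditional mean of $D$ need not vanish. We show that these biases cancel over time.

**Step 1: The signs form an Ising chain.** Let $x^t$ be batch $t$ in coordinates with origin $z_t$. Put $D_t=z_{t+1}-z_t$, $u_t=\theta_t-z_t$ and $J_t=n_t\langle u_t,\bar x^t\rangle$. The joint density of the first batches is
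$$\prod_t\Big(e^{J_t-n_t|u_t|^2/2}\prod_i\phi(x^t_i)\Big),$$
where $u_0=0$ and $u_t$ is an odd function of $x^{t-1}$.

Write $x^t=\varepsilon_t\tilde x^t$, where $\varepsilon_t=\pm1$ and the first entry of $\tilde x^t$ is positive. Given the $\tilde x^t$, the signs have weights $\exp(\sum_{t\ge1}\varepsilon_{t-1}\varepsilon_t\tilde J_t)$, with $|\tilde J_t|=|J_t|$. So the products $\varepsilon_{t-1}\varepsilon_t$ are conditionally independent, with means $\tanh\tilde J_t$. Since $D$ is odd, Hölder's inequality and Lemma A.3 give, for $s\le t$,
$$|\mathbb E\langle D_s,D_t\rangle|\le\frac C{n_sn_t}\Big(\mathbb E\prod_{s<j\le t}\tanh^2J_j\Big)^{1/2}. \tag{2}$$

**Step 2: The product decays.** Fix $\kappa\in(\lambda,1)$. Set $w_0=1/n_0$ and $w_t=\max(1/n_t,\kappa w_{t-1})$. Call $t$ *regular* if $w_t=1/n_t$. Put $Q_t=|u_t|^2/w_t$ and $\gamma=\lambda/\kappa$, and let $\mathbb E_t$ condition on the batches before $t$.

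Lemma A.3 gives $\mathbb E_tQ_{t+1}\le\gamma Q_t+C$. Hence, for a constant $B$, we have $\mathbb E_tQ_{t'}\le\gamma Q_t+B$ for all $t'>t$, and $\mathbb EQ_t\le B$.

At a regular time, $J_t$ has conditional law $N(Q_t,Q_t)$. Let $Q_*=2B/(1-\gamma)$. There is $\zeta>0$ such that $\mathbb E_t\tanh^2J_t\le1-2\zeta$ at regular times with $Q_t\le Q_*$. Put $\Lambda_t=1+\zeta Q_t/B$. For regular $t$ and any $t'>t$,
$$\mathbb E_t[\tanh^2(J_t)\,\Lambda_{t'}]\le\begin{cases}1-\zeta+\gamma\zeta Q_t/B,&Q_t\le Q_*,\\[2pt] 1+\frac{1+\gamma}2\,\zeta Q_t/B,&Q_t>Q_*.\end{cases}$$
Both expressions are at most $\rho\Lambda_t$ for a constant $\rho<1$. Bound the factors in (2) at nonregular times by $1$ and iterate. The expectation of the product is then at most $(1+\zeta)\rho^{N}$, where $N$ counts the regular times in $(s,t]$.

**Step 3: Summation.** Divide time into blocks, starting a new block at each regular time. Let $b_i$ be the sum of $w_t$ over the part of block $i$ in $[T,T')$. Within a block, $w_t$ decreases geometrically with ratio $\kappa$. Therefore
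$$\mathbb E|z_{T'}-z_T|^2\le C\sum_{i,i'}\rho^{|i-i'|/2}b_ib_{i'}\le C\sum_ib_i^2\le C\sum_{T\le t<T'}w_t^2 .$$
Since $w_t^2\le\sum_{s\le t}\kappa^{2(t-s)}n_s^{-2}$, we have $\sum_{t<T}w_t^2\le C\sum_{t<T}n_t^{-2}$. Lemma A.3 also gives $\mathbb E|u_T|^2\le C\sum_{t<T}\lambda^{T-t}/n_t$.

As $e_T=(z_T-z_0)+u_T$, the upper bound follows. If $\sum n_t^{-2}<\infty$, then $z_T$ is Cauchy in $L^2$ and $u_T\to0$ in $L^2$, so the model is stable.

**Step 4: The lower bound.** Translation equivariance implies Assumption 2.1. Shifting the center by $h$ changes the labels only if $R_{k+1}-R_k\le2|h|$. The density of $|x_1|$ is bounded and $U_{k+1}-U_k$ has law $\mathrm{Beta}(1,n)$, so this has probability at most $Cn|h|$.

Shifting the unlabelled batch costs at most $\sqrt n\,|h|/\sqrt{2\pi}$ in total variation. The distance in Lemma A.2 is at most the sum of these two quantities, so that lemma applies with $|h|=c/n$. Lemma A.1 completes the proof. ∎

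### A.2 Proof of Theorem 2.5

Condition on $S_{<t}$, and let $g$ be the filter in coordinates with origin $\theta_t$. Take $h$ along the first axis. A function $f$ on $\mathbb R$ with total variation at most $K$ satisfies $\int|f(x)-f(x-a)|\,dx\le K|a|$. Thus the distance in Lemma A.2 is at most
$$\frac{\sqrt n\,|h|}{\sqrt{2\pi}}+n\int\phi(x)|g(x)-g(x-h)|\,dx\le\frac{(\sqrt n+nK)|h|}{\sqrt{2\pi}}.$$
For $|h|=1/(2Kn)$ this is below $1/2$. Apply Lemma A.1 with $p=1/4$ and $\delta_t=1/(4K_tn_t)$. ∎

### A.3 Proof of Theorem 2.6

Condition on $S_{<t}$ and on the centered unlabelled points. Then $\xi_t$ is still $N(0,I/n)$, with density $f\le(n/2\pi)^{d/2}$. The label vectors split $f$ into at most $2^n$ nonnegative parts $f_y$ of positive mass. Hence
$$\mathbb P(|\xi_t-\xi_t'|<\delta)=\sum_y\frac{\iint_{|a-b|<\delta}f_y(a)f_y(b)\,da\,db}{\int f_y}\le2^n\Big(\frac n{2\pi}\Big)^{d/2}(2\delta)^d .$$
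For $\delta=2^{-n/d}/(2\sqrt n)$ this is below $1/2$, and Lemma A.1 applies.

For attainment, a standard normal variable can be quantized to $q$ values with mean squared error at most $C/q^2$ (Pierce, 1970). Take $q=\lfloor2^{n/d}\rfloor$. The filter quantizes each coordinate of $\sqrt n\,(\bar X_t-\theta_t)$ and writes the result in the $n$ labels. The learner sets $\theta_{t+1}=\bar X_t-\mathbb E[\xi_t\mid Y_t]$. The increments of $\theta_t$ are then independent and centered, with second moments at most $C4^{-n_t/d}/n_t$. ∎

### A.4 Proof of Theorem 2.8

The Pitman estimate is $\theta_{t+1}=\bar X_t-\mathbb E[\xi_t\mid S_t]$, which satisfies Assumption 2.1. Its increments are independent and centered, with second moments $\frac12\mathbb E|\xi_t-\xi_t'|^2$.

The Hellinger affinity between the laws of $(\xi,S)$ and $(\xi+h,S)$ is $A(h)=(1-H^2(h))^n$. Discarding the labels can only increase it, so
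$$1-H^2(h)\le e^{-c\min(|h|^2,|h|)}. \tag{3}$$
The next lemma is a posterior tail bound of Ibragimov–Has'minskii type. We prove it directly because Theorem 3.1 needs uniformity in $K$.

**Lemma A.4.** Let $K,M\ge1$, $b,c_1>0$, $\sigma\in(0,1]$ and $\epsilon=n^{-1/(2b)}/K$. Suppose that for $|v|\le1$,
$$H^2(v)\ge c_1\min(1,K|v|)^{2b},\qquad nH^2(\epsilon v)\le M|v|^{2\sigma}.$$
Then, with constants independent of $n$, $K$ and $M$,
$$\mathbb P(|\xi-\xi'|>r)\le CM\big(e^{-c(r/\epsilon)^{2b}}+\epsilon^{-d}e^{-cn-cr}\big).$$

*Proof.* Let $\psi$ be the square root of the conditional density of $\xi/\epsilon$ given $S$. Then $\mathbb E\int\psi(x)\psi(x-v)\,dx=A(\epsilon v)$, so
$$\mathbb E\|\psi-\psi(\cdot-v)\|_2^2=2(1-A(\epsilon v))\le2M\min(1,|v|^{2\sigma}).$$
Take $\alpha=\sigma/4$ and $q=2d/(d-2\alpha)>2$. The fractional Sobolev inequality (Di Nezza et al., 2012, Theorem 6.5) gives
$$\|\psi\|_q^2\le C\Big(\|\psi\|_2^2+\int\|\psi-\psi(\cdot-v)\|_2^2\,|v|^{-d-2\alpha}dv\Big).$$
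Hence $\mathbb E\|\psi\|_q^2\le CM$.

Put $\Psi(x,y)=\psi(x)\psi(y)\mathbf 1\{|x-y|>r/\epsilon\}$. Then $\|\Psi\|_2\le1$ and $\|\Psi\|_q\le\|\psi\|_q^2$. Define $\beta\in(0,1)$ by $1/2=\beta+(1-\beta)/q$. Interpolation and Hölder's inequality give
$$\mathbb P(|\xi-\xi'|>r)=\mathbb E\|\Psi\|_2^2\le\mathbb E\|\Psi\|_2\le(\mathbb E\|\Psi\|_1)^\beta(CM)^{1-\beta}.$$
Here $\mathbb E\|\Psi\|_1=\epsilon^{-d}\int_{|h|>r}A(h)\,dh$. The lower bound on $H$, together with (3), gives $A(h)\le e^{-c|h/\epsilon|^{2b}}+e^{-cn-c|h|}$. Integrating proves the lemma. ∎

**Stability.** If $H(h)\asymp|h|^s$, apply the lemma with $K=1$, $b=\sigma=s$ and $M=O(1)$. Integrating the tail gives $\mathbb E|\xi-\xi'|^2\le Cn^{-1/s}$.

In general, choose $s(g)<b<a$. The definition of $s(g)$ and (3) give $H(h)\ge c|h|^b$ for $|h|\le1$. Apply the lemma with $K=1$ and $M=Cn$, and bound the probability by $1$ when $r\le\epsilon(C\log2n)^{1/(2b)}$. This gives $\mathbb E|\xi-\xi'|^2\le C(\log(2n)/n)^{1/b}$, which is summable along $n_t\asymp(t+1)^a$.

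**Collapse.** The distance in Lemma A.2 is at most $\sqrt{1-A(h)^2}\le\sqrt{2nH^2(h)}$. So that lemma applies whenever $8nH^2(h)\le1$. If $H(h)\asymp|h|^s$, take $|h|=cn_t^{-1/(2s)}$ and use Lemma A.1.

In general, choose $a<b<s(g)$. There are vectors $h_j$ with $1\ge|h_j|\downarrow0$ and $H(h_j)\le|h_j|^b$. At time $t$, let $h(t)$ be the longest $h_j$ with $8n_tH^2(h_j)\le1$. For large $j$, the number of generations with $|h(t)|\ge|h_j|$ is at least of order $|h_j|^{-2b/a}$. Since $|h_j|^{2-2b/a}\to\infty$, we get $\sum_t|h(t)|^2=\infty$. Lemma A.1 gives collapse. ∎

### A.5 Proof of Corollary 2.9

Let $G=(\sqrt g,\sqrt{1-g})$, let $Z\sim N(0,I)$, and put
$$\omega(h)=\tfrac12\mathbb E|G(Z+h/2)-G(Z-h/2)|^2.$$
Completing the square gives $1-H^2(h)=e^{-|h|^2/8}(1-\omega(h))$. Hence
$$H^2(h)\asymp|h|^2+\omega(h)\qquad(|h|\le1). \tag{4}$$

1. In the first case $G$ is Lipschitz, so $\omega(h)=O(|h|^2)$. In the second, $\omega$ vanishes along a line.

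2. Here $\omega(h)=\mathbb E|g(Z+h/2)-g(Z-h/2)|$. No directional distributional derivative of $g$ vanishes. So there are smooth compactly supported $\varphi_1,\dots,\varphi_d$ for which the vectors $\int g\nabla\varphi_i$ form a basis. Then
$$C\omega(h)\ge\max_i\Big|\int g(x)\big(\varphi_i(x+h/2)-\varphi_i(x-h/2)\big)dx\Big|\ge c|h|-C|h|^2 .$$
Under finite variation, shifting one coordinate at a time gives $\omega(h)\le C|h|$.

3. Let $g$ be the sigmoid of $f(x)=\sum_{i\le d}\sum_{j\ge0}2^{-js}\cos(2^jx_i)$. Since $f$ is bounded, $G$ is a bi-Lipschitz function of $f$. The periodized Gaussian density is bounded above and below. Parseval's identity therefore gives $\omega(h)\asymp\sum_{i,j}4^{-js}\sin^2(2^{j-1}h_i)\asymp|h|^{2s}$. ∎

### A.6 Proof of Theorem 3.1

**Lemma A.5.** For $h>0$, the set $\{x\in[0,1]:\chi(x)\ne\chi(x+h)\}$ has measure at least $\min(1,Kh)/16$.

*Proof.* The measure is affine in $h$ between consecutive multiples of $1/K$. So it suffices to take $h=q/K$ with an integer $q\ge1$, and to find $K/16$ disagreeing cells.

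Suppose that $q>K/8$. The last $K/8$ cells are shifted out of $[0,1)$, and half of them have sign $-1$. These cells disagree.

Otherwise write $q=2^aq'$ with $q'$ odd. For $j<K/2$ we have $j+q<K$ and
$$\tau(j)\tau(j+q)=\tau(i)\tau(i+q'),\qquad i=\lfloor j/2^a\rfloor.$$
The number of values of $i$ is a multiple of $4$. We always have $\tau(4l+1)=\tau(4l+2)$. On the other hand, $\tau(4l+1+q')=-\tau(4l+2+q')$, because $4l+1+q'$ is even. So at least a quarter of these $K/2$ cells disagree. ∎

Let $\omega_1(h)=\mathbb P(\chi(Z_1+h/2)\ne\chi(Z_1-h/2))$. The function $\chi$ has at most $K$ jumps and equals $-1$ on a set of measure $1/2$. With Lemma A.5, this gives, for $|h|\le1$,
$$c\min(1,K|h|)\le\omega_1(h)\le\min(1,K|h|)/\sqrt{2\pi}<1/2 .$$
By independence of the coordinates, $1-2\omega(h)=\prod_i(1-2\omega_1(h_i))$. All factors lie in $(0,1]$, so $\max_i\omega_1(h_i)\le\omega(h)\le\sum_i\omega_1(h_i)$. By (4), $H^2(h)\asymp\min(1,K|h|)$ for $|h|\le1$, uniformly in $K$.

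Apply Lemma A.4 with $b=\sigma=1/2$ and $M=O(1)$. It gives
$$\mathbb E|\xi-\xi'|^2\le C\big((Kn)^{-2}+(Kn)^de^{-cn}\big).$$
If $K\le e^{c_0n}$ with $c_0$ small enough, the right side is at most $C(Kn)^{-2}$. The Pitman increments are independent and centered, and the value of $K$ used at time $t$ is at least $K_t/4$. Summing over $t$ proves the theorem. ∎
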